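# Sharp Limits on the Basin of Attraction of the Baum-Welch Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Balakrishnan and Wainwright proved that, for a well-separated two-state Gaussian hidden Markov model, the Baum-Welch algorithm needs only a rough initial mean and may start from any feasible transition matrix. We determine how far this freedom extends when the separation is small. With $n$ observations in a growing dimension $d\le n^{1/6}$, we identify the basin of attraction in the transition parameter exactly. Outside an explicit interval, the algorithm remains at its initial transition matrix forever and returns a mean asymptotically orthogonal to the truth, even when started at the true mean. From uniform transition probabilities, its squared error can be of order $\sqrt{d/n}$ on problems whose minimax rate is $d/n$. We also prove failure in fixed dimension and, from a spectral initialization, for $\sqrt{n\log n}\ll d\ll n$.

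## 1 Introduction

The Baum-Welch algorithm is the usual way to fit a hidden Markov model (HMM). One reason to prefer an HMM to a mixture model is that a persistent hidden state lets neighboring observations be pooled, so that weaker signals can be estimated. The amount of persistence is rarely known, and the algorithm is expected to learn it.

Yang, Balakrishnan and Wainwright [1] gave finite-sample guarantees for this algorithm. Their main example is a symmetric two-state chain with outputs $N(\pm\mu^*,I_d)$. When $\eta=\|\mu^*\|$ is large enough, they obtain error $\sqrt{d/n}$ up to logarithmic factors. The initial mean must be within $\eta/4$ of $\mu^*$, while the initial transition parameter may be any feasible value. They note that the radius for the mean is optimal up to a constant, and they identify the task of finding the largest set of transition parameters to which such a guarantee applies.

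This paper finds that set when $\eta$ is small. It is an interval whose endpoints are given by a phase transition for spiked random matrices. As a consequence, the separation condition in [1] cannot be lowered to the statistical limit while keeping the freedom of initialization.

### 1.1 Related work and our contributions

For independent labels, Wu and Zhou [2] showed that randomly initialized EM attains the minimax rate, up to logarithmic factors, without a separation condition. For Markov labels with flip probability $\delta\le 1/2$, Zhang and Weinberger [3] showed that the minimax squared error is $\sqrt{\delta d/n}+d/n$ up to logarithmic factors. Karagulyan and Ndaoud [4] attained this rate without knowing $\delta$, and Kaddouri and Ndaoud [5] obtained sharp adaptive results for recovering the labels. These procedures are not Baum-Welch. To our knowledge, no earlier result separates Baum-Welch from the minimax rate in this model.

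Known failures of EM include bad population maxima for three-component mixtures [6]. Balanov and Bendory [7] showed that sampling noise can turn a weakly unstable saddle of a three-component mixture into a local maximum. A transition in the success of Baum-Welch was observed numerically in [8]. Spiked-matrix transitions were linked to the success of gradient flow in a different model, by physics methods, in [9].

We prove three results for the model of [1]. Theorem 1 gives the exact threshold for success, together with the limiting error on both sides. Theorem 2 proves failure in every fixed dimension. Theorem 3 treats dimensions nearly as large as $n$, where the algorithm is trapped at the model with independent labels.

Several ingredients have antecedents.

- Fixed-dimensional expansions near a one-state model appear in tests for Markov switching [10]. Increasingly persistent alternatives were used in [11] to show that the likelihood ratio diverges.
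- Noise sensitivity of the top eigenvector is due to Chatterjee [12]; see also [13]. We prove the estimate that we need by a comparison for coupled copies, a device from spin glasses [14].
- Our Gaussian approximation uses martingale embedding, as in [15].
- The fact that a concave surrogate prevents an algorithm from jumping across a valley is known [16].

Section 2 sets up the problem. Section 3 states the main results, and Section 4 gives their consequences. Section 5 contains the proofs, with technical lemmas deferred to the appendices.

## 2 Background and problem set-up

### 2.1 Notation and assumptions

Let $(Z_i)$ be a stationary symmetric Markov chain on $\{-1,1\}$ with $\mathbb E Z_iZ_{i+1}=\rho_n^*$. Its flip probability is $\delta=(1-\rho^*_n)/2$. We observe
$$X_i=Z_i\mu^*+W_i,\qquad i=1,\dots,n,$$
where the $W_i\sim N(0,I_d)$ are independent of each other and of the chain. In matrix form, $X=Z\mu^{*\top}+W$. The parameters of [1] are related to ours by $\rho=\tanh\beta=2\zeta-1$. The feasible set for $\rho$ is $[-b_n,b_n]$, with $|\rho_n^*|\le b_n<1$.

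Put $\eta=\|\mu^*\|>0$, $e=\mu^*/\eta$ and $\varepsilon=\sqrt{d/n}$. Throughout, as $n\to\infty$,
$$s_n:=\eta^2/\varepsilon\to s\in[0,\infty),\qquad \rho_n^*\to\rho^*\in[-1,1],\qquad b_n\to b\in(0,1].$$
The loss is $\operatorname{err}(\mu)=\min_\pm\|\mu\pm\mu^*\|$. Unmarked norms are Euclidean or operator norms, and $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues.

### 2.2 Baum-Welch updates

Let $\Phi_\rho(h)=\log\mathbb E_\rho e^{\langle Z,h\rangle}$ for $h\in\mathbb R^n$. Up to an additive constant, the log likelihood is
$$L(\mu,\rho)=\Phi_\rho(X\mu)-\tfrac n2\|\mu\|^2 .$$
We study the explicit updates of [1, Section 4.1]. As there, one additional unobserved state makes the number of transitions equal to $n$. With $\mathbb E_t$ denoting posterior expectation under $(\mu^t,\rho^t)$, the updates are
$$
\begin{aligned}
\mu^{t+1}&=\frac1n\sum_i\mathbb E_t[Z_i]X_i=\mu^t+\frac1n\nabla_\mu L,\\
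\rho^{t+1}&=\Pi\Big(\frac1n\sum_i\mathbb E_t[Z_{i-1}Z_i]\Big)=\Pi\Big(\rho^t+\frac{1-(\rho^t)^2}{n}\,\partial_\rho L\Big),
\end{aligned}\tag{1}
$$
where $\Pi$ projects onto $[-b_n,b_n]$.

Each update maximizes a strictly concave minorant of $L$ that agrees with $L$ at the current point and has Hessian $-nI$ in $\mu$. This has three consequences.

- **(A1)** A step increases $L$ by at least $\frac n2\|\mu^{t+1}-\mu^t\|^2$.
- **(A2)** We have $L\ge L(\mu^t,\rho^t)$ on the whole polygonal path through the iterates from time $t$ onward.
- **(A3)** Every limit point of the iterates is a fixed point, since the update is continuous and strictly increases $L$ elsewhere.

The iterates are bounded, so limit points exist. Convergence statements about a limit point $(\widehat\mu,\widehat\rho)$ are in probability as $n\to\infty$, uniformly over all limit points.

We call a deterministic initialization *admissible* if $\rho^0$ is feasible and does not depend on $n$, and $1/n\le\|\mu^0\|\le C_0\sqrt\varepsilon$ for a constant $C_0$. When $s>0$, this includes any choice of $\mu^0$ in the ball $\|\mu^0-\mu^*\|\le\eta/4$ of [1], and in particular $\mu^0=\mu^*$.

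## 3 Main results

### 3.1 A sharp threshold

Define
$$K(\rho,\rho')=\frac{1+\rho\rho'}{1-\rho\rho'},\qquad K_\rho=K(\rho,\rho),\qquad \Lambda(\rho)=s\,\frac{K(\rho,\rho^*)}{\sqrt{K_\rho}}.$$
The quantity $\Lambda(\rho)$ is the signal strength seen by an E-step that uses transition parameter $\rho$. For $s>0$, differentiation gives
$$\frac{\Lambda'(\rho)}{\Lambda(\rho)}=\frac{2(\rho^*-\rho)(1+\rho^3\rho^*)}{(1-\rho^2\rho^{*2})(1-\rho^4)}.\tag{2}$$
Thus $\Lambda$ increases toward $\rho^*$. When $|\rho^*|<1$, its maximum is $\Lambda_*=s\sqrt{K_{\rho^*}}$.

**Theorem 1.** *Suppose that $d\to\infty$, $d\le n^{1/6}$, and the initialization is admissible.*

*(a) Failure. If $\Lambda(\rho^0)<1$, then $\sup_{t\ge0}|\rho^t-\rho^0|\to0$ in probability, and every limit point satisfies*
$$\cos^2(\widehat\mu,\mu^*)\to0,\qquad \|\widehat\mu\|^2/\varepsilon\to 2/\sqrt{K_{\rho^0}}.$$

*(b) Success. If $\Lambda(\rho^0)>1$ and $b<1$, then every limit point satisfies*
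$$\widehat\rho\to\rho^*,\qquad \cos^2(\widehat\mu,\mu^*)\to1-\Lambda_*^{-2},\qquad \|\widehat\mu\|^2/\eta^2\to1+\Lambda_*^{-2}.$$

*(c) Iteration count. For any $t_n=o(n/d)$, we have $\max_{t\le t_n}|\rho^t-\rho^0|\to0$ in probability.*

Whether the algorithm succeeds is decided by $\Lambda(\rho^0)$. Its accuracy when it succeeds is decided by $\Lambda_*$, which can be arbitrarily larger.

The mechanism in part (a) is as follows. After maximizing over $\mu$, the likelihood is approximately a function of the top eigenvalue of a random matrix indexed by $\rho$. Where $\Lambda(\rho)<1$, the signal affects this eigenvalue less than the noise does. Its fluctuations at distinct values of $\rho$ are nearly independent, so valleys form on both sides of the starting point.

### 3.2 Fixed dimension

Failure does not require the dimension to grow.

**Theorem 2.** *Suppose that $d\ge1$ is fixed, $n\eta^4\to0$, and the initialization is admissible. Then $\sup_t(1-|\rho^t|)^{-1}=O_P(1)$. With probability tending to one, every limit point satisfies $\operatorname{err}(\widehat\mu)\ge\eta$.*

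The output is therefore no better than the zero vector. In contrast, if $n\delta\to0$ and $n\eta^2\to\infty$, the sample mean has error $o_P(\eta)$.

### 3.3 High dimension

A common practice is to start from a spectral estimate. Let $(\widehat\lambda,\widehat v)$ be the top eigenpair of $X^\top X/n$.

**Theorem 3.** *Suppose that $d/n\to0$, $d^2/(n\log n)\to\infty$ and $s<1$. Start from $\rho^0=0$ and $\mu^0=(\widehat\lambda-1)_+^{1/2}\,\widehat v$. Then, in probability,*
$$\sup_{t\ge0}\Big\{|\rho^t|+\cos^2(\mu^t,\mu^*)+\big|\|\mu^t\|^2/\varepsilon-2\big|\Big\}\to0 .$$

The valley here has a deterministic cause. To second order, the model with independent labels overfits the noise better than its neighbors do.

## 4 Concrete consequences

### 4.1 The cost of initialization

Take $\rho^*=b<1$. In the setting of Theorem 1, the sample size thresholds are as follows, including their constants.

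| Initialization | Threshold for $n$ |
|---|---|
| $\rho^0=\rho^*$ | $d/(K_b\eta^4)$ |
| $\rho^0=0$, as in the simulations of [1] | $d/\eta^4$ |
| Worst feasible choice, $\rho^0=-b$ | $K_b^3\,d/\eta^4$ |

For small $\delta$ we have $K_b\sim1/(2\delta)$. The second threshold does not improve with the memory of the chain. It is the threshold of principal component analysis, which ignores the order of the observations. The third shows that a guarantee valid for every feasible $\rho^0$ costs a factor $K_b^4$ in sample size.

In the coordinate $\beta$ of [1], the ratio $\Lambda/\Lambda_*$ lies between $\operatorname{sech}^2(\beta-\beta^*)$ and $\operatorname{sech}(\beta-\beta^*)$. So when $\Lambda_*>1$, the interval $\{\Lambda>1\}$ extends between $\frac12\log\Lambda_*$ and $\log(2\Lambda_*)$ on either side of $\beta^*$. A grid of starting points with unit spacing in $\beta$ meets it as soon as $\Lambda_*$ exceeds a universal constant.

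### 4.2 A polynomial gap from the minimax rate

Since $\Lambda(0)=s$, the next statement is immediate.

**Corollary 1.** *Let $\rho^0=0$ and $s<1$, in the setting of Theorem 1 or Theorem 3. Whatever the flip probability, every limit point satisfies*
$$\operatorname{err}(\widehat\mu)^2=(2+s+o_P(1))\sqrt{d/n}.$$

For comparison, suppose that $\eta\le1$, $d\le n$ and $\delta<1/2$. The estimator of [4, Theorem 13] knows neither $\eta$ nor $\delta$, and has squared error $O(\sqrt{\delta d/n}+d/n)$ with probability at least $1-c_1\log(n/d)e^{-c_0d}$. When $\delta\le d/n$ and $d\ge\log n$, Baum-Welch is worse by a factor of order $\sqrt{n/d}$ or more.

### 4.3 The sample likelihood

Figure 1(a) of [1] sketches a badly behaved likelihood with many distant local maxima. That picture occurs in their own model.

**Corollary 2.** *Suppose that $d\to\infty$ and $d\le n^{1/6}$. Let $I\subset(-b,b)$ be a nonempty open interval on which $\Lambda<1$. With probability tending to one, $L$ has a local maximum $(\mu,\rho)$ with $\rho\in I$ and $\cos^2(\mu,\mu^*)=o_P(1)$. In particular, the number of local maxima tends to infinity in probability.*

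## 5 Proofs

Constants $c,C$ may depend on fixed parameters, but not on $n$ or $d$. When finitely many quantities are $O_P(1)$, we work on an event of probability arbitrarily close to one on which they are bounded by constants.

A GOE matrix $G$ is a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/d$ on the diagonal and $1/d$ off it. Put $\ell(a)=2$ for $a\le1$ and $\ell(a)=a+1/a$ for $a>1$. We use the following known facts.

- **(F1)** The variable $d^{2/3}(\lambda_1(G)-2)$ converges in law to a continuous distribution with support $\mathbb R$ [17].
- **(F2)** For fixed $a\ge0$, $\lambda_1(G+aee^\top)\to\ell(a)$ in probability. If $a<1$, then $\lambda_1(G+aee^\top)-\lambda_1(G)=o_P(d^{-2/3})$. See [18, Theorem 2.7]; the case $a=1$ follows by monotonicity.
- **(F3)** If $d\to\infty$ and $d/n\to0$, then $\|W\|^2=(\sqrt n+\sqrt d)^2+O_P(\sqrt n\,d^{-1/6})$ [19].
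- **(F4)** For a deterministic $n\times n$ matrix $J$ and $d\le n$, $\mathbb E\|W^\top JW-(\operatorname{tr}J)I\|^2\le C\|J\|^2nd$. This is the Hanson-Wright inequality combined with a net [20].

### 5.1 Reduction to a family of random matrices

Let $T_\rho=(\rho^{|i-j|})_{i,j\le n}$, and define
$$F(x,\rho)=\frac{L(\sqrt\varepsilon\,x,\rho)}d,\qquad A_\rho=\frac{X^\top T_\rho X-nI}{\sqrt{nd}},\qquad H_\rho=\frac{A_\rho}{\sqrt{K_\rho}}.$$
With $x^t=\mu^t/\sqrt\varepsilon$, the updates (1) become
$$x^{t+1}=x^t+\varepsilon\nabla_xF,\qquad \rho^{t+1}=\Pi\big(\rho^t+\varepsilon^2(1-(\rho^t)^2)\,\partial_\rho F\big).\tag{3}$$
By (A1), each step increases $F$ by at least $\frac\varepsilon2\|\nabla_xF\|^2$.

**Lemma 1 (Expansion).** *Fix $\bar b<1$ and $R<\infty$.*

*(a) If $d\le n$, then $\sup_{|\rho|\le\bar b}\|\partial_\rho^jA_\rho\|=O_P(1)$ for $j=0,1,2$.*

*(b) If $d^3\le n$, then uniformly over $\|x\|\le R$ and $|\rho|\le\bar b$,*
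$$F(x,\rho)=\tfrac12x^\top A_\rho x-\tfrac14K_\rho\|x\|^4+\mathcal R(x,\rho),$$
*where $|\mathcal R|+|\partial_\rho\mathcal R|=O_P(\varepsilon)\|x\|^4$ and $\|\nabla_x\mathcal R\|=O_P(\varepsilon)\|x\|^3$.*

Write $\Lambda_n$ for $\Lambda$ with $(s_n,\rho_n^*)$ in place of $(s,\rho^*)$.

**Lemma 2 (Gaussian coupling).** *Suppose that $d/n\to0$, and fix distinct $\rho_1,\dots,\rho_k\in(-1,1)$. There are jointly Gaussian GOE matrices $G_1,\dots,G_k$ such that, in operator norm,*
$$H_{\rho_j}=G_j+\Lambda_n(\rho_j)ee^\top+O_P(\sqrt\varepsilon).$$
*Different upper-triangular positions are independent. Corresponding entries of $G_j$ and $G_l$ have correlation $r_{jl}=K(\rho_j,\rho_l)/\sqrt{K_{\rho_j}K_{\rho_l}}$, which lies in $(0,1)$ for $j\ne l$.*

**Lemma 3 (Valleys).** *Suppose that $d\to\infty$ and $d\le n^{1/6}$. Fix $M>0$ and a nonempty open interval on which $\Lambda<1$. With probability tending to one, the interval contains a point $\rho$ with $\lambda_1(H_\rho)\le2-Md^{-2/3}$.*

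**Lemma 4 (Initial ascent).** *Suppose that $d\le n^{1/6}$ is fixed or tends to infinity, and that the initialization is admissible. Fix $c>0$. Outside an event of vanishing probability, if $\lambda_1(H_{\rho^0})\ge c$, then there is a time $t_0$ such that*
$$\max_{t\le t_0}|\rho^t-\rho^0|=O_P(\sqrt\varepsilon),\qquad F(x^{t_0},\rho^{t_0})\ge\tfrac14\lambda_1(H_{\rho^0})^2-o_P(d^{-2/3}).$$

These lemmas are proved in Appendices A to D. We record two consequences of Lemma 1.

First, choose $R\ge C_0$ with $R^2\ge4(1+\sup_{|\rho|\le\bar b}\|A_\rho\|)$. By (3), a step from the ball of radius $R$ multiplies $\|x\|$ by at most $1+\varepsilon(\|A_\rho\|-K_\rho\|x\|^2+o(1))$. This factor is less than one when $\|x\|\ge R/2$. Hence, as long as $\rho^t$ has stayed in $[-\bar b,\bar b]$,
$$\|x^{t+1}\|\le R,\qquad |\rho^{t+1}-\rho^t|\le C\varepsilon^2\|x^t\|^2.\tag{4}$$
Also, $F<0$ on the sphere $\|x\|=R$.

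Second, put $u=\sqrt{K_\rho}\|x\|^2$ and $\nu=x^\top H_\rho x/\|x\|^2$. On the ball,
$$F(x,\rho)=\tfrac12\nu u-\tfrac14u^2+O(\varepsilon)\le\tfrac14\lambda_1(H_\rho)_+^2+O(\varepsilon).\tag{5}$$

### 5.2 Proof of Theorem 1

Part (c) follows from (4).

**Part (a).** Fix $\tau>0$ so small that $[\rho^0-2\tau,\rho^0+2\tau]$ lies in $(-1,1)$ and $\Lambda<1$ on it. Lemmas 2 and 4 and (F1) give a constant $M$ such that, with probability arbitrarily close to one,
$$F(x^{t_0},\rho^{t_0})\ge1-Md^{-2/3}.$$
Apply Lemma 3, with $M+1$ in place of $M$, on each side of $\rho^0$. By (5), there are points $\rho_\pm\in\rho^0\pm(\tau,2\tau)$ such that
$$\max_{\|x\|\le R}F(x,\rho_\pm)\le1-(M+1-o(1))d^{-2/3}.\tag{6}$$
By (A2) and (4), the iterates can never cross $\rho_-$ or $\rho_+$. Since $\tau$ is arbitrary, $\sup_t|\rho^t-\rho^0|\to0$.

At a limit point we have $F\ge1-o(1)$ and $H_{\widehat\rho}=G+\Lambda(\rho^0)ee^\top+o(1)$. By (F2), $\nu\le2+o(1)$, so (5) forces $\nu\to2$ and $u\to2$. The second limit is the claim about $\|\widehat\mu\|$. For fixed $0<a<1-\Lambda(\rho^0)$, (F2) also gives
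$$\nu+a\cos^2(\widehat\mu,\mu^*)\le\lambda_1(H_{\widehat\rho}+aee^\top)=2+o(1).\tag{7}$$
Hence the cosine tends to zero.

**Part (b).** Fix $\bar b\in(b,1)$ and let $p(\rho)=\ell(\Lambda(\rho))^2/4$. Lemma 2, (F2) and interlacing give
$$\lambda_1(H_\rho)=\ell(\Lambda(\rho))+o(1),\qquad\lambda_2(H_\rho)\le2+o(1).$$
Both statements are uniform over $|\rho|\le\bar b$, since $H_\rho$ is Lipschitz in $\rho$ by Lemma 1(a).

By Lemma 4, a limit point $(\widehat x,\widehat\rho)$ has $F\ge p(\rho^0)-o(1)$, where $p(\rho^0)>1$. So $\|\widehat x\|\ge c$, and (5) gives $\Lambda(\widehat\rho)\ge1+c$.

By (A3), $\nabla_xF=0$ at this point. Therefore $H_{\widehat\rho}\,\widehat x=u\widehat x+O(\varepsilon)$ and $F=u^2/4+o(1)$. Thus $u\ge2+c$, and $u$ is within $o(1)$ of an eigenvalue, which must be the top one. We conclude that $F(\widehat x,\widehat\rho)=p(\widehat\rho)+o(1)$.

The function $\rho\mapsto(F-\mathcal R)(\widehat x,\rho)-p(\rho)$ is at most $o(1)$ everywhere and is $o(1)$ at $\widehat\rho$. Its second derivative is bounded on a neighborhood of $\widehat\rho$ of fixed size. Its derivative at $\widehat\rho$ is therefore $o(1)$, and so
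$$\partial_\rho F(\widehat x,\widehat\rho)=p'(\widehat\rho)+o(1).$$
Since $\rho_n^*$ is feasible, the fixed point condition implies $(\rho_n^*-\widehat\rho)\,\partial_\rho F\le0$. On the other hand, (2) gives $(\rho^*-\widehat\rho)p'(\widehat\rho)\ge c(\rho^*-\widehat\rho)^2$. Hence $\widehat\rho\to\rho^*$.

It follows that $u$ and $\nu$ tend to $\ell(\Lambda_*)$, and that $\|\widehat\mu\|^2/\eta^2\to\ell(\Lambda_*)/\Lambda_*$. As in (7), for small fixed $a$ of either sign,
$$\ell(\Lambda_*)+a\cos^2(\widehat\mu,\mu^*)\le\ell(\Lambda_*+a)+o(1).$$
The squared cosine therefore tends to $\ell'(\Lambda_*)=1-\Lambda_*^{-2}$. ∎

### 5.3 Proof of Corollary 2

Fix $\rho^0\in I$. Lemmas 1 and 2 and (F1) give $\max_{\|x\|\le R}F(x,\rho^0)\ge1-O_P(d^{-2/3})$. Choose $\rho_\pm\in I$ as in (6). The maximum of $F$ over $\{\|x\|\le R\}\times[\rho_-,\rho_+]$ is then attained in the interior, so it is a local maximum. Letting $\tau\to0$ slowly, the argument leading to (7) gives the claim about the cosine. The last statement follows by taking any fixed number of disjoint subintervals. ∎

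### 5.4 Proof of Theorem 2

Here $s=0$. By Lemma 2, $\lambda_1(H_{\rho^0})$ converges in law to $\lambda_1(G)$, which has no atom at zero. It therefore suffices to treat two cases, for an arbitrary fixed $c>0$.

Suppose that $\lambda_1(H_{\rho^0})\le-c$. While $\rho^t$ is in a small fixed neighborhood of $\rho^0$, Lemma 1 gives $\|x^{t+1}\|\le(1-c\varepsilon/2)\|x^t\|$. By (4), the total movement of $\rho^t$ is $O(\varepsilon)$, so it never leaves that neighborhood. Thus $\widehat\mu=0$ and the error equals $\eta$.

Suppose instead that $\lambda_1(H_{\rho^0})\ge c$. By Lemma 4, $F\ge c^2/8$ from time $t_0$ onward. Consider the points $\rho_j=\tanh(j\Delta)$ for $j=1,\dots,k$. Their correlations satisfy $r_{jl}\le\operatorname{sech}((j-l)\Delta)$. As $\Delta\to\infty$, the matrices $G_j$ therefore converge in law to independent GOE matrices, each negative definite with positive probability.

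Choose $k$ and then $\Delta$ large. With probability arbitrarily close to one, some $H_{\rho_j}$ is negative definite, and likewise some $H_{-\rho_l}$. At these two points $F\le O(\varepsilon)$ by (5), so (A2) confines the iterates between them. Finally, $F\ge c^2/8$ forces $\|\widehat\mu\|\ge c'\sqrt\varepsilon$, which exceeds $2\eta$ for large $n$. ∎

### 5.5 Proof of Theorem 3

Define
$$\Gamma(\rho)=\frac{3K_\rho^2-1}{2K_\rho^{3/2}}.$$
This function equals one at zero and is strictly increasing in $|\rho|$. Since $\Lambda(0)=s<1$, we can fix $\bar b>0$ with $\Lambda<1$ on $[-\bar b,\bar b]$. The next two lemmas hold under the assumptions of the theorem and are proved in Appendix E.

**Lemma 5.** *For fixed $R$, uniformly over $\|x\|\le R$ and $|\rho|\le\bar b$,*
$$F(x,\rho)\le1-\tfrac\varepsilon3\Gamma(\rho)-c\big(\sqrt{K_\rho}\|x\|^2-2\big)^2-c\langle x,e\rangle^2+o_P(\varepsilon).$$

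**Lemma 6.** *The spectral initialization satisfies $\|x^0\|=O_P(1)$ and $F(x^0,0)\ge1-\varepsilon/3-o_P(\varepsilon)$.*

Take $R>\max(2,\|x^0\|)$. Every point of the set $\{\|x\|\le R,\ |\rho|\le\bar b\}$ with $F\ge F(x^0,0)$ satisfies
$$\Gamma(\rho)-1=o_P(1),\qquad \big(\sqrt{K_\rho}\|x\|^2-2\big)^2+\langle x,e\rangle^2=o_P(\varepsilon).$$
In particular, no such point lies on the boundary of the set. By (A2), every iterate is such a point, which proves the theorem. ∎

## 6 Discussion

At small separation, the Baum-Welch algorithm learns the transition matrix only if the signal is already visible through its initial transition matrix. This obstruction comes from sampling noise. If $A_\rho$ is replaced by its limiting expectation, the quartic in Lemma 1 has profile $\Lambda(\rho)^2/4$, which is unimodal by (2).

Some cases remain open. We do not treat dimensions between $n^{1/6}$ and $\sqrt{n\log n}$, and the exponent $1/6$ has not been optimized. Theorem 3 covers the spectral initialization only. The failure results allow the true chain to mix arbitrarily slowly, whereas Theorem 1(b) keeps $b<1$.

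## A Proof of Lemma 1

### A.1 Derivative bounds

The next lemma extends the posterior covariance bound of [1] to higher cumulants.

**Lemma 7.** *Fix $\bar b<1$, $j\ge0$ and $k\ge2$. For all $h\in\mathbb R^n$, all $|\rho|\le\bar b$, and exponents with $\sum_l1/p_l=1$,*
$$|D^k\partial_\rho^j\Phi_\rho(h)[y_1,\dots,y_k]|\le C\prod_{l=1}^k\|y_l\|_{p_l}.$$

*Proof.* We may differentiate in $\beta=\operatorname{artanh}\rho$. The entries of the derivative are joint cumulants of $Z_{i_1},\dots,Z_{i_k}$ and $j$ copies of $\sum_iZ_iZ_{i+1}$, under the law tilted by $e^{\langle Z,h\rangle}$.

Under this law, $Z$ is a Markov chain with $\mathbb E[Z_{i+1}\mid Z_i]=\tanh(\beta Z_i+a_i)$ for some numbers $a_i$. The two rows of each transition matrix are therefore within $|\rho|$ in total variation. Hence functions bounded by one that depend on opposite sides of a gap of length $m$ have covariance at most $2\bar b^m$ in absolute value.

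A joint cumulant is a polynomial in moments, and it vanishes when its variables split into two independent groups. Splitting at the largest gap shows that each cumulant of spins and bonds decays exponentially in the diameter of its indices. Summing over the $j$ bond positions bounds each entry by $Cq^{\max i_l-\min i_l}$ for some $q<1$. Now fix the offsets $i_l-i_1$, apply Hölder's inequality, and sum over the offsets. ∎

The function $\Phi_\rho$ is even. Let $P_k$ be the term of degree $k$ in its Taylor series, and write $T=T_\rho$, so that $P_2(h)=\frac12h^\top Th$. Since $Z_i^2=1$, we have $\Delta\Phi_\rho+\|\nabla\Phi_\rho\|^2=n$, where $\Delta$ is the Laplacian. Comparing degrees gives
$$\Delta P_4=-\|Th\|^2,\qquad\Delta P_6=-2\langle Th,\nabla P_4\rangle.$$
For a standard Gaussian vector $g$ and a homogeneous polynomial $P$ of degree $k$, integration by parts gives $k\,\mathbb EP(g)=\mathbb E\Delta P(g)$. Consequently $\mathbb E\nabla^2P_4(g)=-T^2$, and
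$$\mathbb EP_4(g)=-\tfrac14\operatorname{tr}T^2,\qquad\mathbb E\langle Tg,\nabla P_4(g)\rangle=-\operatorname{tr}T^3,\qquad\mathbb EP_6(g)=\tfrac13\operatorname{tr}T^3.\tag{8}$$
Summing geometric series gives
$$\operatorname{tr}T_\rho T_{\rho'}=nK(\rho,\rho')+O(1),\qquad\operatorname{tr}T_\rho^3=\tfrac n2(3K_\rho^2-1)+O(1).\tag{9}$$
These estimates remain valid after differentiation in the parameters.

### A.2 Proof of part (a)

Write $T_\rho=\sum_{m\ge0}\rho^mJ_m$, where $J_m$ has ones in the positions $|i-j|=m$. Then $\|J_m\|\le2$. For symmetric $J$,
$$X^\top JX=(Z^\top JZ)\mu^*\mu^{*\top}+\big(\mu^*Z^\top JW+W^\top JZ\mu^{*\top}\big)+W^\top JW.\tag{10}$$
For $J=J_m$, the first term has norm at most $2n\eta^2=O(\sqrt{nd})$. The second has expected norm $O(\eta\sqrt{nd})$. By (F4), it follows that $\mathbb E\|X^\top J_mX-(\operatorname{tr}J_m)I\|\le C\sqrt{nd}$. Summing the power series and its derivatives proves (a).

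We also record an estimate for later use. The variable $Z_iZ_{i+m}$ is a product of $m$ consecutive independent signs with mean $\rho_n^*$. So $\sum_iZ_iZ_{i+m}$ has variance at most $n(2m+1)$, and
$$\sup_{|\rho|\le\bar b}\big|Z^\top T_\rho Z/n-K(\rho,\rho_n^*)\big|=O_P(n^{-1/2}).\tag{11}$$

### A.3 Proof of part (b)

Chevet's inequality [20] gives $\mathbb E\sup_{\|v\|=1}\|Wv\|_6\le C(n^{1/6}+\sqrt d)$. Since $d^3\le n$, Gaussian concentration shows that the event
$$\mathcal E=\{Xv\in\mathcal B\text{ for all unit }v\},\qquad\mathcal B=\{h:\|h\|_6\le C_1n^{1/6}\},$$
has probability at least $1-e^{-cn^{1/3}}$ for large $C_1$.

On $\mathcal E$, Lemma 7 and Taylor's theorem bound $(\Phi_\rho-P_2-P_4)(X\mu)$ and its $\rho$-derivative by $Cn\|\mu\|^6$. They bound its $\mu$-gradient by $Cn\|\mu\|^5$. After rescaling, these terms satisfy the required bounds.

It remains to control the quartic forms
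$$f_j(v,\rho)=\partial_\rho^j\big[P_4(Xv)+\tfrac n4K_\rho\|v\|^4\big],\qquad j=0,1,2.$$
Condition on $Z$ and fix a unit vector $v$. Then $Xv=aZ+g$ with $|a|\le\eta$. Terms odd in $g$ have mean zero. So (8), (9) and Lemma 7 give $|\mathbb Ef_j|\le C(1+n\eta^2)\le C\sqrt{nd}$.

By Lemma 7 with exponents $(2,6,6,6)$, the function $\partial^j_\rho P_4$ is $C\sqrt n$-Lipschitz on the convex set $\mathcal B$. Composing it with the Euclidean projection onto $\mathcal B$ makes it globally Lipschitz and changes its mean by $o(1)$.

A quartic form is bounded on the unit sphere by twice its maximum absolute value on a sufficiently fine net, of size $e^{Cd}$. Gaussian concentration and a union bound therefore give
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{\|v\|=1}|f_j(v,\rho)|\Big]\le C\sqrt{nd}.$$
For $j=0,1$, the inequality $\sup_\rho|f_j|\le C\int(|f_j|+|f_{j+1}|)\,d\rho$ makes this bound uniform in $\rho$. Polarization gives the corresponding gradient bound. Rescaling multiplies these bounds by $\varepsilon^2/d$, which turns $\sqrt{nd}$ into $\varepsilon$. ∎

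## B Proof of Lemma 2

Realize $W$ as the value at time one of a matrix $W(t)$ of independent Brownian motions. Define
$$V(t)=[T_{\rho_1}W(t),\dots,T_{\rho_k}W(t)],\qquad S(t)=\frac{V(t)^\top V(t)}{tn},\qquad\Sigma=(K(\rho_j,\rho_l))_{j,l}\otimes I_d.$$
The matrix $(K(\rho_j,\rho_l))$ is the Gram matrix of the linearly independent sequences $(\rho_j^{|m|})_{m\in\mathbb Z}$. It is therefore positive definite, which also gives $r_{jl}<1$. By (F4) and (9),
$$\mathbb E\|S(t)^{1/2}-\Sigma^{1/2}\|^2\le C\,\mathbb E\|S(t)-\Sigma\|^2\le C\varepsilon^2.$$

The polar decomposition of $V(t)$ and Lévy's characterization yield a $kd\times d$ matrix $B(t)$ of independent Brownian motions with $V^\top dW=\sqrt{tn}\,S^{1/2}dB$. Put
$$Y=\int_0^1V^\top dW,\qquad\widehat Y=\int_0^1\sqrt{tn}\,\Sigma^{1/2}dB,$$
with $d\times d$ blocks $Y_j$ and $\widehat Y_j$. Itô's formula gives $W^\top T_{\rho_j}W-nI=Y_j+Y_j^\top$. The matrices $G_j=(\widehat Y_j+\widehat Y_j^\top)/\sqrt{ndK_{\rho_j}}$ have the stated joint law.

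For unit vectors $v,w$, the stochastic integral $v^\top(Y-\widehat Y)w$ has quadratic variation at most
$$n\int_0^1\|S^{1/2}-\Sigma^{1/2}\|^2dt=O_P(d).$$
This bound does not depend on $v$ or $w$. The exponential martingale inequality and a union bound over nets of size $e^{Cd}$ give $\|Y-\widehat Y\|=O_P(d)$. This contributes $O_P(\varepsilon)$ to $H_{\rho_j}$.

By (11), the first term of (10) contributes $\Lambda_n(\rho_j)ee^\top+O_P(n^{-1/2})$. The second contributes $O_P(\eta)=O_P(\sqrt\varepsilon)$. ∎

## C Proof of Lemma 3

**Step 1: overlap of eigenvectors.** Let $G,G'$ be GOE matrices with entrywise correlation $r\in[0,1)$ and top unit eigenvectors $v_1,v_1'$. We claim that
$$\mathbb E\langle v_1,v_1'\rangle^2\le\frac C{(1-r)^2}\sqrt{\frac{\log d}d}.\tag{12}$$

Let $U_q$ be the maximum of $v^\top Gv+w^\top G'w$ over unit vectors with $\langle v,w\rangle=q$. Compare this process with $2d^{-1/2}(\langle g,v\rangle+\langle g',w\rangle)$, where $g,g'$ are standard Gaussian vectors with $\mathbb Egg'^\top=rqI$. At a pair of points $(v,w)$ and $(\tilde v,\tilde w)$, the covariance of the first process minus that of the second is a constant plus
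$$\frac2d\Big[(\langle v,\tilde v\rangle-1)^2+(\langle w,\tilde w\rangle-1)^2+r(\langle v,\tilde w\rangle-q)^2+r(\langle w,\tilde v\rangle-q)^2\Big].$$
This expression is nonnegative and vanishes on the diagonal. So the first process has smaller increments, and the Sudakov-Fernique inequality applies. Writing the second process in terms of $g\pm g'$ and $v\pm w$, we obtain
$$\mathbb EU_q\le2\sqrt{(1+q)(1+rq)}+2\sqrt{(1-q)(1-rq)}\le4-\tfrac14(1-r)^2q^2.$$
The last step uses $\sqrt{aa'}\le(a+a')/2-(a-a')^2/16$ for $a,a'\in[0,2]$.

Each $U_q$ is sub-Gaussian at scale $Cd^{-1/2}$. The map $\phi\mapsto U_{\cos\phi}$ is $2\|G'\|$-Lipschitz. Using a grid of $d$ angles, we get
$$\mathbb E\max_q\big[U_q+\tfrac14(1-r)^2q^2\big]\le4+C\sqrt{\log d/d}.$$
At $q=\langle v_1,v_1'\rangle$ we have $U_q=\lambda_1(G)+\lambda_1(G')$. Moreover, $\mathbb E\lambda_1(G)\ge2-Cd^{-1/2}$ by (F1) and concentration. This proves (12).

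**Step 2: covariance of eigenvalues.** Let $f$ equal one below $2-(M+2)d^{-2/3}$, equal zero above $2-(M+1)d^{-2/3}$, and be linear in between. Write $G=(\xi+\xi^\top)/\sqrt{2d}$ for a standard Gaussian matrix $\xi$. Then $\nabla_\xi\lambda_1(G)=\sqrt{2/d}\;v_1v_1^\top$ almost surely.

The Gaussian covariance identity expresses the covariance at correlation $r$ as the integral, over correlations in $[0,r]$, of the expected inner product of the gradients. By (12),
$$\big|\operatorname{cov}\big(f(\lambda_1(G)),f(\lambda_1(G'))\big)\big|\le\frac2d\cdot d^{4/3}\cdot\frac C{(1-r)^2}\sqrt{\frac{\log d}d}\to0.$$

**Step 3: many trials.** Choose $k$ distinct points of the interval and apply Lemma 2. By (F1), $\mathbb Ef(\lambda_1(G_j))\to p_M>0$. By Step 2 and Chebyshev's inequality,
$$\limsup_{n\to\infty}\ \mathbb P\Big(\sum_{j\le k}f(\lambda_1(G_j))=0\Big)\le\frac1{kp_M}.$$
Outside this event, some $\lambda_1(G_j)$ is at most $2-(M+1)d^{-2/3}$. By (F2), monotonicity in the spike, and $\sqrt\varepsilon=o(d^{-2/3})$, we have $\lambda_1(H_{\rho_j})=\lambda_1(G_j)+o_P(d^{-2/3})$ for every $j$. Letting $k\to\infty$ completes the proof. ∎

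## D Proof of Lemma 4

Write $K=K_{\rho^0}$. Let $\widetilde A=\sqrt K(G+\Lambda_n(\rho^0)ee^\top)$ be the matrix supplied by Lemma 2, with top eigenpair $(\lambda,v)$. On the event in the lemma, we may assume that $\lambda\ge c/2$. Set
$$\gamma=\frac{d^{-2/3}}{\log n},\qquad N=\Big\lceil\frac{\log^2n}{\varepsilon\gamma}\Big\rceil,\qquad w_t=\frac{|\langle v,x^t\rangle|}{\|x^t\|},\qquad D_t=\lambda-\frac{x^{t\top}\widetilde Ax^t}{\|x^t\|^2}\ge0.$$
The assumption $d\le n^{1/6}$ gives
$$\sqrt\varepsilon\,d^{7/6}\le n^{-1/72}.\tag{13}$$

**Step 1: initial overlap.** We show that $w_0\ge d^{-1/2}/\log n$ with probability tending to one. For fixed $d$, the law of $G+\Lambda_n(\rho^0)ee^\top$ is contiguous to that of $G$. The top eigenvector of $G$ is uniform, and the claim follows.

Now let $d\to\infty$. The function $a\mapsto\lambda_1(G+aee^\top)$ is convex, and its derivative is the squared overlap of the top eigenvector with $e$. Comparison with $a=0$ gives $|\langle v,e\rangle|^{-1}=O_P(\sqrt d)$.

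Let the subscript $\perp$ denote projection onto $e^\perp$. The eigenvalue equation gives
$$|\langle v,e\rangle|\,\|(Ge)_\perp\|\le(2\|G\|+\Lambda_n(\rho^0))\|v_\perp\|,$$
so $\|v_\perp\|^{-1}=O_P(1)$. Given $\langle v,e\rangle$, the direction of $v_\perp$ is uniform in $e^\perp$.

Put $y=x^0/\|x^0\|$. If $\|y_\perp\|\ge(\log n)^{-1/2}$, the conditional density of $\sqrt d\langle v,y\rangle$ is $O_P(\sqrt{\log n})$, which gives the claim. Otherwise $\langle v_\perp,y_\perp\rangle=o_P(d^{-1/2})$, and the term $\langle v,e\rangle\langle y,e\rangle$ gives the claim.

**Step 2: the first $N$ iterations.** By (4) and (13), $|\rho^t-\rho^0|\le CN\varepsilon^2=O(\sqrt\varepsilon)$ for $t\le N$. Lemmas 1 and 2 then give
$$\nabla_xF(x^t,\rho^t)=\widetilde Ax^t-K\|x^t\|^2x^t+O(\sqrt\varepsilon\,\|x^t\|).\tag{14}$$
As long as $w_t\ge w_0/2$, it follows that
$$\log\frac{\|x^{t+1}\|}{\|x^t\|}=\varepsilon(\lambda-D_t-K\|x^t\|^2)+O(\varepsilon^{3/2}),\qquad\log\frac{w_{t+1}}{w_t}=\varepsilon D_t+O\Big(\frac{\varepsilon^{3/2}}{w_0}\Big).$$
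By (13), $N\varepsilon^{3/2}/w_0\le C\sqrt\varepsilon\,d^{7/6}\log^4n\to0$. Induction gives $w_t\ge w_0/2$ for all $t\le N$. Since $w_N\le1$, we also obtain $\varepsilon\sum_{t<N}D_t\le\log n$.

**Step 3: a good time exists.** We count three kinds of times $t<N$.

1. At most $(\log n)/(\varepsilon\gamma)$ times have $D_t>\gamma$, by Step 2.
2. At most $C/(\varepsilon\gamma)$ times have $\|\nabla_xF\|^2>\gamma$, by (A1) and the boundedness of $F$.
3. At most $C(\log n)/\varepsilon$ times have $K\|x^t\|^2<\lambda/2$.

For the third count, consider $\psi_t=\min\{\log\|x^t\|,\ \frac12\log(3\lambda/(4K))\}$. Its increment is zero if $K\|x^t\|^2\ge\lambda$. Otherwise it is at least $-\varepsilon D_t-C\varepsilon^{3/2}$, with an additional $\varepsilon\lambda/2$ at times of the third kind. Since $\|x^0\|\ge1/n$, we have $\psi_N-\psi_0\le C\log n$. Summing the increments gives the count.

All three counts are $o(N)$, so some $t_0<N$ is of none of these kinds. Taking the inner product of (14) with $x^{t_0}$ gives $|\lambda-K\|x^{t_0}\|^2|\le C\sqrt\gamma$. Therefore
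$$F(x^{t_0},\rho^{t_0})=\frac{\lambda^2}{4K}-\frac{D_{t_0}\|x^{t_0}\|^2}2-\frac{(\lambda-K\|x^{t_0}\|^2)^2}{4K}+O(\sqrt\varepsilon)\ge\frac{\lambda^2}{4K}-C\gamma.$$
Since $\lambda/\sqrt K=\lambda_1(H_{\rho^0})+O_P(\sqrt\varepsilon)$, the lemma follows. ∎

## E Technical details for Theorem 3

### E.1 Proof of Lemma 5

Condition on $Z$ and fix $\rho$. Write $\Phi,T,K$ for $\Phi_\rho,T_\rho,K_\rho$. Fix $a$ and $r\ge0$ with $\sigma^2:=a^2+r^2\le R^2\varepsilon$. Let $L_{a,r}$ be the maximum of $L(ae+w,\rho)$ over $w\perp e$ with $\|w\|=r$.

**Step 1: Gaussian comparison.** By convex duality, $\Phi(h)=\max_{m\in[-1,1]^n}\{\langle m,h\rangle-\Phi^*(m)\}$. Conditionally on $We$, compare the process $m^\top Ww$ with $r\langle g_1,m\rangle+\|m\|\langle g_2,w\rangle$. Here $g_1\in\mathbb R^n$ and $g_2\in e^\perp$ are independent standard Gaussian vectors. The mean squared increment of the second process exceeds that of the first by
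$$r^2(\|m\|-\|m'\|)^2+2(r^2-\langle w,w'\rangle)(\|m\|\|m'\|-\langle m,m'\rangle)\ge0.$$
The Sudakov-Fernique inequality allows a common mean function. It gives, for every $\kappa>0$,
$$\mathbb EL_{a,r}+\frac{n\sigma^2}2\le\mathbb E\max_{\|y\|\le r\|g_2\|}\Phi(h+y)\le\frac{r^2d}{2\kappa}+\mathbb E\sup_y\psi(y),\tag{15}$$
where $h=a\eta Z+\sigma g$ for a standard Gaussian $g$, and $\psi(y)=\Phi(h+y)-\|y\|^2/(2\kappa)$. We take $\kappa=\varepsilon/\sqrt K$.

**Step 2: expansion.** By Lemma 7, $\|\nabla^2\Phi\|\le C$. Thus $\psi$ is $1/(2\kappa)$-strongly concave for large $n$. With $m=\nabla\Phi(h)$, we have $\|\nabla\psi(\kappa m)\|\le C\kappa\|h\|$. For some $\xi$ between $h$ and $h+\kappa m$, it follows that
$$\sup_y\psi(y)\le\Phi(h)+\tfrac\kappa2\|m\|^2+\tfrac{\kappa^2}2m^\top\nabla^2\Phi(\xi)m+C\kappa^3\|h\|^2.$$
Lemma 7 and Taylor's theorem give $\|m\|_p\le C\|h\|_p$ and
$$
\begin{aligned}
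|(\Phi-P_2-P_4-P_6)(h)|&\le C\|h\|_8^8,&\|\nabla P_4(h)\|&\le C\|h\|_6^3,\\
\|m-Th-\nabla P_4(h)\|&\le C\|h\|_{10}^5,&|m^\top(\nabla^2\Phi(\xi)-T)m|&\le C\|h\|_4^4.
\end{aligned}
$$
Since $\mathbb E\|h\|_p^k=O(n^{k/p}\varepsilon^{k/2})$, we obtain $\mathbb E\sup\psi\le\mathbb E\Psi(h)+O(n\varepsilon^4)$, where
$$\Psi(h)=(P_2+P_4+P_6)(h)+\tfrac\kappa2\|Th\|^2+\kappa\langle Th,\nabla P_4(h)\rangle+\tfrac{\kappa^2}2h^\top T^3h.$$
Expand this even polynomial in $a\eta Z$ and $\sigma g$. Terms odd in $g$ have mean zero, so Lemma 7 gives
$$\mathbb E\Psi(h)=\mathbb E\Psi(\sigma g)+\tfrac12a^2\eta^2\big(Z^\top TZ+O(n\varepsilon)\big).$$
By (8),
$$\mathbb E\Psi(\sigma g)=\frac{n\sigma^2}2+\Big(\frac{\kappa\sigma^2}2-\frac{\sigma^4}4\Big)\operatorname{tr}T^2+\Big(\frac{\sigma^6}3-\kappa\sigma^4+\frac{\kappa^2\sigma^2}2\Big)\operatorname{tr}T^3.$$
Put $u=\sqrt K\sigma^2/\varepsilon$ and $x_1=a/\sqrt\varepsilon$. Substituting into (15), and using (9) and (11), we find that
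$$\frac{\mathbb EL_{a,r}}d\le1-\frac{(u-2)^2}4-\frac{\sqrt K}2\big(1-\Lambda(\rho)-o_P(1)\big)x_1^2+\varepsilon\Gamma(\rho)\Big(\frac{u^3}3-u^2+\frac u2\Big)+O(\varepsilon^2).$$
The cubic equals $-1/3$ at $u=2$. Replacing it by this value costs at most $C\varepsilon|u-2|\le(u-2)^2/8+C'\varepsilon^2$. This proves the required bound for the conditional expectation, uniformly in $(a,r,\rho)$.

**Step 3: concentration.** The convex set $\{\|W\|\le3\sqrt n\}$ has probability at least $1-e^{-cn}$. On it, $L_{a,r}$ is Lipschitz in $W$, for the Frobenius norm, with constant $C\|X\|\sigma^2\le C\sqrt d$. Project onto this set as in Appendix A.3. Gaussian concentration then gives
$$L_{a,r}\le\mathbb EL_{a,r}+C\sqrt{d\log n}$$
outside an event of probability $n^{-10}$. On the same set, $L$ is $Cn$-Lipschitz in $(\mu,\rho)$ over the region considered. A grid of mesh $n^{-2}$ in $(a,r,\rho)$ therefore makes the bound uniform. Finally, $\sqrt{d\log n}/d=o(\varepsilon)$ by assumption. ∎

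### E.2 Proof of Lemma 6

Let $a=\widehat\lambda-1=\varepsilon\lambda_1(A_0)$. By Lemma 1(a), $a=O_P(\varepsilon)$, and so $\|x^0\|=O_P(1)$. Restricting $X$ to $e^\perp$ and applying (F3) gives
$$a\ge2\varepsilon+\varepsilon^2-o_P(\varepsilon^2),\tag{16}$$
because $n^{-1/2}=o(\varepsilon^2)$.

Let $y=X\widehat v$. Then $\|y\|^2=n\widehat\lambda$ and $|\langle y,Z\rangle|/n\le\|X^\top Z\|/n=O_P(\sqrt\varepsilon)$. Given $Z$, the law of $X$ is invariant under left multiplication by orthogonal matrices that fix $Z$. These matrices preserve $X^\top X$ and $X^\top Z$. The component of $y$ orthogonal to $Z$ therefore has a conditionally uniform direction.

We may thus represent $y=\tau Z+\sigma g$, where $g$ is standard Gaussian and independent of $Z$. The random scalars satisfy $\tau=O_P(\sqrt\varepsilon)$ and $\tau^2+\sigma^2=\widehat\lambda+O_P(n^{-1/2})$. It follows that
$$\frac1n\sum_iy_i^4\le3\widehat\lambda^2+O_P(n^{-1/2}),\qquad\frac1n\sum_iy_i^6=15+o_P(1),\qquad\frac1n\sum_iy_i^8=O_P(1).$$
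Now $\Phi_0(h)=\sum_i\log\cosh h_i$, and $\log\cosh z\ge z^2/2-z^4/12+z^6/45-Cz^8$ for all real $z$. Taking $h=\sqrt a\,y$ gives
$$\frac{L(\mu^0,0)}n\ge\frac{a^2}2-\frac{a^2(1+a)^2}4+\frac{a^3}3-o_P(\varepsilon^3)=\frac{a^2}4-\frac{a^3}6-o_P(\varepsilon^3).$$
The polynomial $a^2/4-a^3/6$ is increasing on $[0,1]$. By (16), the right side is at least $\varepsilon^2-\varepsilon^3/3-o_P(\varepsilon^3)$. Dividing by $\varepsilon^2$ proves the lemma. ∎
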